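\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\la}{\lambda}
\newcommand{\hc}{\hat{c}}
\newcommand{\sm}{\setminus}

\begin{document}

\title{The Limits of Nominal Solutions under Variable-Sized Uncertainty: A Structure Theorem for Proportional Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under variable-sized uncertainty, every nonnegative cost may deviate from its nominal value by a common but unknown fraction $\la\in[0,1]$. A compromise solution minimizes a weighted average of the maximum regret over $\la$. Chassein and Goerigk showed that for the selection problem, a nominal solution minimizes the regret for every $\la$.

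In this work we determine exactly how far this result extends. It holds for all nominal costs if and only if the minimal feasible solutions can be built from selection problems by five explicit operations. For every other combinatorial problem there are costs for which no nominal solution is a compromise solution, provided that the weights do not vanish near $\la=1$, as is the case for uniform weights. For spanning trees, and for shortest paths in acyclic graphs, we obtain a dichotomy under arbitrary weights: on each graph, nominal solutions are either always optimal or have worst-case ratio exactly two. For shortest paths, the first case consists of the series-parallel graphs.
\end{abstract}

\section{Introduction}

The simplest way to approach a robust problem is to ignore the uncertainty and to solve the nominal problem. For min-max regret with interval costs, a solution that is optimal for the midpoints of the intervals is a 2-approximation \cite{KZ06a}, and instance-dependent guarantees are given in \cite{CG15}. Finding an optimal solution is NP-hard for most classic problems (see \cite{ABV09}). This includes shortest paths in series-parallel graphs \cite{KZ06b}. Spanning trees do not admit an approximation scheme unless P${}={}$NP, even if all intervals are identical \cite{KZ26}.

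Chassein and Goerigk \cite{variable,compromise} study intervals that are proportional to the nominal costs, with an unknown factor of proportionality. Their compromise problem averages the maximum regret over this factor. It is NP-hard for spanning trees and for shortest paths. For the selection problem, however, a nominal solution is optimal for every uncertainty size \cite[Theorem~3]{compromise}. This is the closest earlier result. It depends on proportionality: if one of three items with intervals $[2,2]$, $[0,4]$ and $[0,3.9]$ is to be chosen, the midpoint solution has regret $3.9$, while the optimum is $2$.

That the result does not extend to all problems is known from individual assignment and shortest path instances in \cite{variable}. The same paper asks, for a fixed instance, how large the uncertainty may become before the nominal solution stops being optimal. To the best of our knowledge, the problems for which this never happens have not been described. Questions of a similar kind have been answered for the Braess paradox, where they lead to series-parallel networks \cite{Mil06} and to matroids \cite{FGHPZ17}.

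\smallskip

In this work we give a complete list of these problems. It consists of everything that can be built from selection problems by products, unions, complements, duplication of items, and one further operation that we call a package. The list contains shortest paths in series-parallel graphs, for which \cite{compromise} gives a polynomial method only to evaluate a given path. For every problem outside the list we obtain a counterexample. It applies to the compromise problem with any weight function that does not vanish near the largest uncertainty size.

We state the result in Section~\ref{sec:setting}. Section~\ref{sec:moves} collects properties of exchanges between solutions. We relate these to the regret in Section~\ref{sec:regret}, and derive the list in Section~\ref{sec:structure}. Section~\ref{sec:probs} treats selection, spanning trees and shortest paths, and Section~\ref{sec:conc} concludes.

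\section{Setting and Main Result}\label{sec:setting}

Let $E$ be a set of $n$ items and $\X$ a nonempty family of subsets of $E$, the \emph{solutions}. Given nominal costs $\hc\in\mathbb{R}^E_+$, we write $\hc(S)=\sum_{e\in S}\hc_e$ and call every minimizer of $\hc$ over $\X$ a \emph{nominal solution}. As in \cite{compromise}, the uncertainty sets are $\cU(\la)=\prod_{e\in E}[(1-\la)\hc_e,(1+\la)\hc_e]$ for $\la\in[0,1]$. The maximum regret of $x$ is
\[ reg(x,\la)=\max_{y\in\X} r_\la(x,y), \qquad r_\la(x,y)=(1+\la)\hc(x\sm y)-(1-\la)\hc(y\sm x), \]
and the compromise problem is
\[ \min_{x\in\X} val(x) \qquad\text{with}\qquad val(x)=\int_0^1 w(\la)\,reg(x,\la)\,d\la. \tag{C} \]
The weight function $w\ge0$ is integrable and has positive integral. We say that $w$ \emph{reaches $1$} if $\int_{1-\delta}^1 w(\la)\,d\la>0$ for all $\delta\in(0,1)$. The standard choice $w\equiv1$ has this property.

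Note that $r_\la(x,y)$ is nondecreasing in $x$ and nonincreasing in $y$ with respect to inclusion. Moreover, a nominal solution differs from a minimal one only by items of cost zero. We may therefore discard all non-minimal solutions. From now on $\X$ is a \emph{clutter}, i.e., no solution contains another.

\paragraph{Constructions.}
Let $\Sel(T,p)$ be the selection problem whose solutions are the $p$-element subsets of $T$, where $0\le p\le|T|$. Let $\F$ and $\G$ be clutters on disjoint, possibly empty, ground sets $E_\F$ and $E_\G$. We use the following operations, each only when its result is a clutter.
\begin{enumerate}
\item The \emph{product} $\F\times\G=\{f\cup g: f\in\F,\ g\in\G\}$.
\item The \emph{union} $\F\cup\G$.
\item The \emph{complement} $\{E_\F\sm f: f\in\F\}$.
\item \emph{Duplication}, which replaces an item by two items that are always chosen together.
\item The \emph{package}. For a new item $z$, new disjoint sets $T_1,\dots,T_k$ with $k\ge0$, and integers $0\le a_i<b_i\le|T_i|$, this is
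\[ \Big(\{\{z\}\}\times\F\times\prod_{i}\Sel(T_i,a_i)\Big)\ \cup\ \Big(\{E_\F\}\times\G\times\prod_{i}\Sel(T_i,b_i)\Big). \]
\end{enumerate}
In a package, buying $z$ relaxes several requirements at once. A member of $\F$ suffices in place of all of $E_\F$, nothing is needed from $\G$, and the demand in $T_i$ drops from $b_i$ to $a_i$. We call $\X$ \emph{constructible} if it arises from selection problems by these operations.

\paragraph{Moves.}
A set $u$ lies \emph{between} $x$ and $y$ if $x\cap y\subseteq u\subseteq x\cup y$. Two distinct solutions $x,x'$ are \emph{neighbors} if no third solution lies between them. In this case we call $(P,Q)=(x\sm x',\,x'\sm x)$ a \emph{move}, with \emph{out-side} $P$ and \emph{in-side} $Q$. Both sides are nonempty, and $(Q,P)$ is a move as well. The move \emph{fits} a solution $y$, or is a move \emph{at} $y$, if $P\subseteq y$ and $Q\cap y=\emptyset$. We write $y-P+Q$ for the result of applying it, and we omit braces around single items. Two sets \emph{cross} if they intersect and neither contains the other. Consider the following conditions.
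\begin{itemize}
\item[(M1)] Applying a move to a solution that it fits gives a solution.
\item[(M2)] If two moves at the same solution have crossing out-sides, their in-sides are equal. If they have crossing in-sides, their out-sides are equal.
\end{itemize}

\begin{theorem}\label{th:main}
Let $\X$ be a clutter, and let $w$ be a weight function that reaches $1$. The following are equivalent.
\begin{itemize}
\item[(a)] For all $\hc\ge0$ and $\la\in[0,1]$, every nominal solution minimizes $reg(\cdot,\la)$.
\item[(b)] For all $\hc\ge0$, some nominal solution is optimal for (C).
\item[(c)] $\X$ satisfies (M1) and (M2).
\item[(d)] $\X$ is constructible.
\end{itemize}
\end{theorem}

Clearly (a) implies (b), for any weight function. We prove (c)$\Rightarrow$(a) and (b)$\Rightarrow$(c) in Section~\ref{sec:regret}, and (c)$\Leftrightarrow$(d) in Section~\ref{sec:structure}. The assumption on $w$ is used only for (b)$\Rightarrow$(c).

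\section{Moves between Solutions}\label{sec:moves}

Let $x\ne y$ be solutions. Among the solutions between them other than $x$, one that differs from $x$ in the fewest items is a neighbor of $x$. Hence, in every clutter,
\begin{equation}\label{eq:step}
\text{there is a move $(P,Q)$ with } P\subseteq x\sm y \text{ and } Q\subseteq y\sm x.
\end{equation}

Two moves at $x$ \emph{overlap} if their out-sides or their in-sides intersect, and are \emph{disjoint} otherwise. Two distinct moves at $x$ are \emph{out-siblings} if they have the same out-side, and \emph{in-siblings} if they have the same in-side. We say that $m$ lies \emph{below} $t$, and write $m<t$, if a side of $m$ is a proper subset of the corresponding side of $t$. Passing to the complement of $\X$ interchanges out-sides and in-sides and preserves (M1) and (M2). We refer to this as symmetry.

\begin{lemma}\label{lem:basic}
Let $\X$ satisfy (M1), and let $x\in\X$.
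\begin{itemize}
\item[(i)] The solutions are exactly the sets obtained from $x$ by applying pairwise disjoint moves at $x$.
\item[(ii)] If $(A,B)$ and $(P,Q)$ are moves with $A\subseteq P$ and $B\subseteq Q$, they are equal. Every move at $x$ leads to a neighbor of $x$.
\item[(iii)] Let (M2) hold as well. Then two distinct overlapping moves at $x$ are either siblings, or one lies below the other on one side and their other sides are disjoint. A move never lies below a sibling.
\end{itemize}
\end{lemma}
\begin{proof}
Repeated use of \eqref{eq:step} and (M1) gives (i). For (ii), take neighbors that define $(P,Q)$. Applying $(A,B)$ to the first gives a different solution between them, which must be the second. The remaining claim of (ii) now follows from \eqref{eq:step}.

For (iii), consider two moves that are not siblings. By (M2), neither pair of sides crosses. If both pairs intersect, both are properly nested. Nesting in the same direction contradicts (ii). Nesting in opposite directions makes one resulting solution a proper subset of the other. The last claim follows from (ii).
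\end{proof}

We call a set of moves as in (i) that leads to $y$ a \emph{decomposition} of $y$ at $x$.

\begin{lemma}\label{lem:order}
Let $\X$ satisfy (M1) and (M2). Let $m=(A,B)$ and $t=(P,Q)$ be moves at $x$ with $B\subsetneq Q$. Then the following statements and their symmetric versions hold.
\begin{itemize}
\item[(i)] $(P,Q-B+A)$ is a move.
\item[(ii)] If $t<t'$, then $m<t'$, on the same side as $t$. In particular, $<$ is a strict partial order on the moves at $x$.
\item[(iii)] No move at $x$ lies below $t$ on the out-side.
\item[(iv)] If a move $m'$ at $x$ overlaps $m$ but not $t$, then $m'=(A,B')$ for some $B'$, and $(P,Q-B+B')$ is a move. Thus $m'$ lies below a sibling of $t$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $A\cap P=\emptyset$. Put $x'=x-P+Q$ and $Q^*=Q-B+A$.

(i) A decomposition of $x-A+B$ at $x'$ removes $Q^*$ and adds $P$. Take a move in it whose out-side meets $Q\sm B$. It intersects the move $(Q,P)$ on both sides, so the two are siblings. Its out-side avoids $B$, so its in-side is $P$. It is therefore the only move of the decomposition, and equals $(Q^*,P)$.

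(ii) Let $t'=(P',Q')$. The claim is clear if $Q\subsetneq Q'$, so let $P\subsetneq P'$. By (i) and its symmetric version, $(Q^*,P)$ and $(P'-P+Q,Q')$ are moves at $x'$. Their in-sides differ and their out-sides intersect, so the out-sides are nested. Only the second contains $B$. Hence $A\subseteq P'\sm P$.

(iii) If $(C,D)$ is a move at $x$ with $C\subsetneq P$, then $(Q,P-C+D)$ and $(Q^*,P)$ are moves at $x'$. Their out-sides cross and their in-sides differ, contradicting (M2).

(iv) Let $m'=(A',B')$. As $B'$ avoids $Q$, the sets $A$ and $A'$ intersect, and they are nested by (M2). If $A'\subsetneq A$, then $m'<t$ by (ii), so $m'$ overlaps $t$. If $A\subsetneq A'$, then $(B',A')$ and $(P,Q^*)$ are moves at $x-A'+B'$ with crossing in-sides and different out-sides. Thus $A'=A$.

Applying $(A,B')$, $(P,Q)$ and $(B,A)$ to $x$ in this order gives the solution $x-P+(Q-B+B')$. In a decomposition at $x$, a move whose in-side meets $Q\sm B$ intersects $t$ on both sides and does not have in-side $Q$. Its out-side is therefore $P$, and it is the only move of the decomposition.
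\end{proof}

\section{Nominal Solutions in the Min-Max Regret Model}\label{sec:regret}

\subsection{Optimality of Nominal Solutions}

The proof for selection in \cite{compromise} exchanges two items without increasing the regret. We extend this idea to moves, which have to be chosen with some care.

\begin{lemma}\label{lem:improve}
Let $\X$ satisfy (M1) and (M2). Let $t=(P,Q)$ be a move at $x$ with $\hc(Q)\le\hc(P)$, such that $\hc(A)\le\hc(B)$ for all moves $(A,B)<t$ at $x$. Then $x'=x-P+Q$ satisfies $reg(x',\la)\le reg(x,\la)$ for all $\la\in[0,1]$.
\end{lemma}
\begin{proof}
Let the scenario $c$ equal $(1+\la)\hc$ on $x'$ and $(1-\la)\hc$ elsewhere, so that $r_\la(x',y)=c(x')-c(y)$. Take a solution $y$ that minimizes $c$, and a decomposition of $y$ at $x$. Suppose that it contains a move $(A,B)<t$. If $A\subsetneq P$, then $c(A)=(1-\la)\hc(A)\le c(B)$. If $B\subsetneq Q$, then $c(B)=(1+\la)\hc(B)\ge c(A)$. So omitting this move does not increase $c(y)$, and we may assume that no such move occurs.

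Every remaining move that overlaps $t$ removes all of $P$ or adds all of $Q$. Hence $y\cap P=\emptyset$, or $Q\subseteq y$, or $t$ fits $y$. In the first two cases,
\begin{align*}
r_\la(x,y)-r_\la(x',y)={}&(1+\la)\hc(P\sm y)+(1-\la)\hc(P\cap y)\\
&-(1+\la)\hc(Q\sm y)-(1-\la)\hc(Q\cap y)\ \ge\ 0.
\end{align*}
In the third case, $y-P+Q$ is a solution, and
\[ r_\la(x,y-P+Q)-r_\la(x',y)=2\big(\hc(P)-\hc(Q)\big)\ge0. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, (c)$\Rightarrow$(a)]
If $x$ is not nominal, then by Lemma~\ref{lem:basic}(i) some move at $x$ strictly lowers the nominal cost. Among these moves, choose one that is minimal with respect to $<$. By Lemma~\ref{lem:improve}, applying it does not increase the regret. Repeating this step leads to a nominal solution.

No move at a nominal solution lowers the cost. Any two nominal solutions are therefore joined by a sequence of moves that keep the cost unchanged. Lemma~\ref{lem:improve} applies to each of these in both directions, so all nominal solutions have the same regret.
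\end{proof}

\subsection{Counterexamples for All Other Problems}

Throughout this subsection, $w$ reaches $1$. We call a clutter \emph{balanced} if, for every $\hc\ge0$, all nominal solutions have the same value $val$. We use the standard minor operations (see \cite{Cor01}). The \emph{contraction} $\X/K$ consists of the minimal sets among $x\sm K$, $x\in\X$. The \emph{restriction} to $R$ consists of the solutions contained in $R$, provided there is one.

\begin{lemma}\label{lem:minor}
Condition (b) implies that $\X$ is balanced. Contractions and restrictions of balanced clutters are balanced.
\end{lemma}
\begin{proof}
Let $x$ be nominal. Adding $\varepsilon>0$ to the cost of every item outside $x$ makes $x$ the only nominal solution, and hence optimal for (C). Letting $\varepsilon\to0$ shows that every nominal solution is optimal for the original costs.

Contracting $K$ amounts to giving its items cost zero. For the restriction to $R$, give all other items cost $M\to\infty$. For $x\subseteq R$, the regret is bounded by $2\hc(x)$, and for each $\la<1$ it converges to the regret in the restriction. So $val(x)$ converges as well.
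\end{proof}

The next lemma removes the integral from the problem. Let
\[ h(x)=\min_{y\in\X}\hc(x\cap y). \]

\begin{lemma}\label{lem:overlap}
In a balanced clutter, $h(x)=h(x')$ for all $\hc\ge0$ and all nominal solutions $x,x'$.
\end{lemma}
\begin{proof}
It suffices to compare the values $g(x)=\hc(x)-h(x)=\max_y\hc(x\sm y)$. We use induction on the number of items outside $x\cup x'$. If there are none, every solution $y$ satisfies
\[ \hc(x\sm y)\le\hc(y\sm x)\le\hc(x'\sm x)=\hc(x\sm x'). \]
Thus $g(x)=\hc(x\sm x')$, and likewise $g(x')=\hc(x'\sm x)$. These are equal.

Now let $e\notin x\cup x'$, and let the index $0$ refer to the restriction to $E\sm\{e\}$. We have $val_0(x)=val_0(x')$ by Lemma~\ref{lem:minor}, and $g_0(x)=g_0(x')$ by induction. Put $\Delta=g(x)-g_0(x)$ and $\Delta'=g(x')-g_0(x')$, and suppose that $\Delta>\Delta'\ge0$.

Let $L=\hc(E\sm\{e\})$, and raise the cost of $e$ to a large value $M$. Then $x$ and $x'$ remain nominal, and $\Delta$ and $\Delta'$ do not change. With $s=1-\la$ we have $r_\la(x,y)=2\hc(x\sm y)-s\,\hc(x\triangle y)$. In particular, $2g_0-sL\le reg_0\le2g_0$ for both $x$ and $x'$, and therefore
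\begin{align*}
reg(x,\la)-reg_0(x,\la)&\ge\max\{0,\ 2\Delta-s(M+L)\},\\
reg(x',\la)-reg_0(x',\la)&\le\max\{0,\ 2\Delta'-s(M-L)\}.
\end{align*}
Choose $M>L$ such that $\Delta(M-L)>\Delta'(M+L)$. Then the first bound is at least the second for all $s\ge0$, and strictly larger for small $s$. As $w$ reaches $1$, we get $val(x)>val(x')$, a contradiction.
\end{proof}

We call a set \emph{feasible} if it contains a solution.

\begin{lemma}\label{lem:two}
Let $x$ and $x'=x-P+Q$ be neighbors in a balanced clutter.
\begin{itemize}
\item[(i)] Every solution contained in $x\cup x'$ contains $P$ or $Q$.
\item[(ii)] If $S$ is disjoint from $P\cup Q$, then $S\cup P$ is feasible if and only if $S\cup Q$ is.
\end{itemize}
\end{lemma}
\begin{proof}
Let $I=x\cap x'$.

(i) Suppose not, and restrict to $x\cup x'$. Choose an inclusion-minimal set $D\subsetneq Q$ for which the family $Z=\{u\in\X: u\sm x=D,\ P\not\subseteq u\}$ is nonempty. Then $D\ne\emptyset$. Every $u\in Z$ misses an item of $I$, as it would otherwise lie between $x$ and $x'$.

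Use cost $1$ on $P$, cost $1/n^2$ on $I$, and cost $n$ on $Q\sm D$. On $D$, use cost $\max_{u\in Z}\hc(x\sm u)/|D|\ge1/n$, and let $u$ attain this maximum. Then $\hc(u)=\hc(x)<|P|+1/n$, and no member of $Z$ is cheaper. Every other solution meets $Q\sm D$ or, by the minimality of $D$, contains $P$ and meets $D$. So $x$ and $u$ are nominal.

Every solution other than $x'$ meets $P$, which gives $h(x)=\hc(I)$. On the other hand, for every solution $y$, the value $\hc(u\cap y)$ is either at least $1/n>\hc(I)$ or at most $\hc(u\cap I)<\hc(I)$. Hence $h(u)\ne h(x)$, contradicting Lemma~\ref{lem:overlap}.

(ii) Let $S\cup Q$ be feasible, and restrict to $x\cup x'\cup S$. Use cost $1/|P|$ on $P$, $1/|Q|$ on $Q$, $0$ on $I\cap S$, $1/n^2$ on $I\sm S$, and $2$ on $S\sm I$. Then $\hc(x)=\hc(x')<1+1/n$. By (i), any other solution inside $x\cup x'$ contains one of $P,Q$ and meets the other. So $x$ and $x'$ are nominal.

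A solution inside $S\cup Q$ shows that $h(x)=0$. By Lemma~\ref{lem:overlap}, some solution meets $x'$ only in $I\cap S$, and this solution is contained in $S\cup P$. The converse follows by interchanging $x$ and $x'$.
\end{proof}

\begin{lemma}\label{lem:M1}
Balanced clutters satisfy (M1).
\end{lemma}
\begin{proof}
Let $(P,Q)$ be any move and $y$ a solution that it fits. We first show that $y-P+B$ is a solution for some nonempty $B\subseteq Q$. By Lemma~\ref{lem:two}(ii), there is a solution $y'\subseteq y-P+Q$. By the same lemma, the subset $(y'\sm Q)\cup P$ of $y$ is feasible, so it equals $y$. Thus $y'=y-P+B$ with $B\subseteq Q$, and $B\neq\emptyset$ because $\X$ is a clutter.

By \eqref{eq:step}, there is a move $(A_1,B_1)$ with $A_1\subseteq P$ and $B_1\subseteq B$. Let $x,x'$ be neighbors that define $(P,Q)$. The first paragraph, applied to $(A_1,B_1)$ and $x$, gives a solution $x-A_1+B_2\ne x$ with $B_2\subseteq B_1$. It lies between $x$ and $x'$, so it equals $x'$. Hence $B=Q$.
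\end{proof}

\begin{lemma}\label{lem:M2}
Balanced clutters satisfy (M2).
\end{lemma}
\begin{proof}
Let $(P,Q)$ and $(A,B)$ be moves at $x$, leading to the neighbors $x'$ and $x''$. Lemma~\ref{lem:two}(i), applied to $x''$, shows for any such pair that
\begin{equation}\label{eq:nested}
B\subsetneq Q \quad\Longrightarrow\quad A\cap P=\emptyset.
\end{equation}
Contract $J=x\sm(P\cup A)$. The sets $x\sm J$, $x'\sm J$ and $x''\sm J$ are solutions of $\X/J$. By Lemma~\ref{lem:two}(i), the first is still a neighbor of the other two. We may thus assume that $x=P\cup A$.

\emph{Crossing in-sides.} Suppose that $Q$ and $B$ cross and $P\ne A$, say $A\not\subseteq P$. Let $K=Q\cap B$ and $S=B\sm Q$. A solution inside $x\cup K$ contains neither $Q$ nor $B$. By Lemma~\ref{lem:two}(i), it contains $P$ and $A$, and so equals $x$. Therefore $x$ and $x'\sm K$ are solutions of $\X/K$. They are neighbors, since a solution between them comes from a solution of $\X$ between $x$ and $x'$.

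The set $S\cup P$ contains $x''\sm K$, so it is feasible in $\X/K$. By Lemma~\ref{lem:two}(ii) for $\X/K$, so is $S\cup(Q\sm K)$. This means that $S\cup Q$ is feasible in $\X$. By Lemma~\ref{lem:two}(ii) for $\X$, so is $S\cup P$. But a solution inside $S\cup P$ is contained in $x\cup x''$ and contains neither $A$ nor $B$. This contradicts Lemma~\ref{lem:two}(i).

\emph{Crossing out-sides.} Suppose that $P$ and $A$ cross and $Q\ne B$. By \eqref{eq:nested} and the previous case, $Q$ and $B$ are disjoint. As $B\cup P\supseteq x''$ is feasible, there is a solution $y\subseteq B\cup Q$. In a decomposition of $y$ at $x$, take a move $(C,D)$ such that $C$ meets $P\cap A$.

If $D$ meets $Q$, then by \eqref{eq:nested} and the previous case, either $D=Q$, or $D$ crosses $Q$ and $C=P$. The same holds with $(A,B)$ in place of $(P,Q)$. A set $D\subseteq Q\cup B$ that crosses one of $Q,B$ also meets the other. So $D\notin\{Q,B\}$ would give $P=C=A$. We may therefore assume that $D=Q$.

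Then $x'\sm y=A\sm P$ and $y\sm x'\subseteq B$. By \eqref{eq:step}, there is a move with out-side properly contained in $A$ and in-side contained in $B$. This contradicts Lemma~\ref{lem:basic}(ii).
\end{proof}

Lemmas~\ref{lem:minor}, \ref{lem:M1} and~\ref{lem:M2} prove (b)$\Rightarrow$(c).

\section{Structure of the Feasible Set}\label{sec:structure}

\begin{lemma}\label{lem:closed}
Constructible clutters satisfy (M1) and (M2).
\end{lemma}
\begin{proof}
In a selection problem, the moves exchange two single items, and both conditions hold. The moves of a product are those of its factors. Complements and duplications clearly preserve the conditions.

In a union, the new moves are $(f,g)$ and $(g,f)$ for $f\in\F$ and $g\in\G$, and each fits only one solution. The new moves at $f$ share the out-side $f$. Every other move at $f$ has its out-side in $f$ and its in-side in $E_\F$. Hence the conditions hold.

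In a package, neighbors that agree on $z$ differ in a single factor. They define a move of $\F$, a move of $\G$, or an exchange of two items of some $T_i$. Moves of $\F$ fit only solutions with $z$, and moves of $\G$ fit only solutions without $z$. Neighbors that disagree on $z$ define moves $(z,Q)$ and $(Q,z)$, where $Q$ consists of $E_\F\sm f$ for some $f\in\F$, of some $g\in\G$, and of $b_i-a_i$ items of each $T_i$. Indeed, such an exchange leads from any solution with $z$ to a solution between it and any given solution without $z$.

The move $(z,Q)$ fits only solutions with $\F$-component $f$, and $(Q,z)$ fits only solutions with $\G$-component $g$. This gives (M1). At a given solution, all moves that involve $z$ share the side $\{z\}$. Their other side contains the in-side of every fitting move of $\F$ and the out-side of every fitting move of $\G$. As single items cross nothing, (M2) follows.
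\end{proof}

For the converse, let $\X$ satisfy (M1) and (M2). We call $\X$ \emph{reduced} if no item lies in all solutions or in none, and no two items lie in exactly the same solutions. In a reduced clutter, every set of two or more items is only partly contained in some solution. By Lemma~\ref{lem:basic}(i), this has the following consequence.
\begin{itemize}
\item[($*$)] If a side of a move at $x$ has more than one item, then the corresponding side of another move at $x$ meets it without containing it.
\end{itemize}
Two items are \emph{twins} if interchanging them maps $\X$ to itself. This is an equivalence relation. By (M1), two items that form a move $(p,q)$ are twins, and we call such a move a \emph{swap}. Conversely, twins $p\in x$ and $q\notin x$ form a swap at $x$.

\begin{lemma}\label{lem:siblings}
Let $\X$ be reduced and satisfy (M1) and (M2). If a move $(P,Q)$ at $x$ has an out-sibling $(P,B)$ and an in-sibling $(C,Q)$, then all three moves are swaps.
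\end{lemma}
\begin{proof}
By (M2) and Lemma~\ref{lem:basic}(ii), we have $P\cap C=Q\cap B=\emptyset$. Suppose that $|P|>1$, and take a move $(A,D)$ as in ($*$). If $A$ crossed $P$, then $D$ would equal both $Q$ and $B$. So $A\subsetneq P$, and $D$ avoids $Q\cup B$. By Lemma~\ref{lem:order}(i), $(Q,P-A+D)$ is a move. Both this move and $(B,P)$ fit the solution $x-P+B-C+Q$, which contradicts (M2). Hence $|P|=1$, and $|Q|=1$ by symmetry.

Interchanging these twins shows that $(B,Q)$ and $(C,P)$ are moves. At $x-P+B$, each of $(B,Q)$ and $(C,Q)$ therefore has siblings of both kinds. By the first paragraph, $|B|=|C|=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, (c)$\Rightarrow$(d)]
We use induction on $n$. The case $n=0$ is the selection problem $\Sel(\emptyset,0)$. Fixing some items inside or outside the solution, and removing them from the ground set, preserves (M1) and (M2). We call a nonempty clutter obtained in this way a \emph{section}. Sections on fewer items are constructible by induction.

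If $\X$ is not reduced, it arises from a smaller clutter by a duplication or by a product with a one-item selection problem. So let $\X$ be reduced, and fix $x\in\X$. Unless stated otherwise, all moves are at $x$. Every item occurs in a move. If the graph of overlapping moves is disconnected, then $\X$ is a product of two sections by Lemma~\ref{lem:basic}(i). Assume that it is connected.

\smallskip\noindent\emph{Step 1: selection problems.}
Suppose that some move is maximal with respect to $<$ and has siblings of both kinds. By Lemma~\ref{lem:siblings}, it is a swap within a twin class $T$. All swaps within $T$ are images of it under symmetries of $\X$ that fix $x$. So they are all maximal and have siblings of both kinds. Nothing lies below a swap, and by Lemma~\ref{lem:siblings} their siblings are swaps within $T$. By connectivity there are no other moves, and $\X=\Sel(T,|x|)$.

\smallskip\noindent\emph{Step 2: main moves.}
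From now on, no maximal move has siblings of both kinds. Take a maximal move $t_0$ with out-side $P$. Passing to the complement if necessary, assume that $t_0$ has no in-sibling. We call the moves with out-side $P$ \emph{main}, and let $\Q$ be the family of their in-sides.

Every main move $m$ is maximal. Indeed, suppose that $m<t$. As $t_0$ is maximal and overlaps $m$, it overlaps $t$ by Lemma~\ref{lem:order}(iv). If $t<t_0$, then $m<t_0$. Otherwise $t$ has the out-side $P$. In both cases $m$ lies below a sibling, which is impossible. It follows that no main move has an in-sibling.

A move that overlaps a main move is therefore main or lies below it. By Lemma~\ref{lem:order}(iv) and connectivity, every move is main or lies below a main move.

\smallskip\noindent\emph{Step 3: unions.}
Suppose that the out-side of some move is a proper subset of $P$. By Lemma~\ref{lem:order}(iii), this then holds for all moves that are not main, and their in-sides avoid all $Q\in\Q$. Hence $x=P$. The solutions are the members of $\Q$, and the sets reached from $x$ without main moves. These two families are sections on disjoint ground sets, and $\X$ is their union.

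\smallskip\noindent\emph{Step 4: loose moves are swaps.}
In the remaining case, ($*$) shows that $P$ is a single item $z$. For every non-main move $(C,D)$ we have $z\notin C$ and
\begin{equation}\label{eq:inout}
D\subsetneq Q \quad\text{or}\quad D\cap Q=\emptyset \qquad\text{for each } Q\in\Q,
\end{equation}
where the first alternative occurs at least once. We call the move \emph{tight} if the second alternative never occurs, and \emph{loose} otherwise.

Fix distinct $Q,Q'\in\Q$, and put $y=x-z+Q$ and $y'=x-z+Q'$. Fix a decomposition $\mathcal{D}$ of $y$ at $y'$. Its in-sides partition $Q\sm Q'$, and its out-sides partition $Q'\sm Q$. Let $(C,D)$ be a non-main move with $D\subseteq Q\sm Q'$.

\emph{First, $D$ is an in-side of $\mathcal{D}$.} Take $(D',D_1)\in\mathcal{D}$ such that $D_1$ meets $D$. By Lemma~\ref{lem:order}(i), both $(D_1,D')$ and $(Q-D+C,z)$ are moves at $y$. Their in-sides differ, and their out-sides are not nested. By (M2) the out-sides are disjoint, so $D_1\subseteq D$. If $D_1\subsetneq D$, then $(D',D_1)<(C,D)$ at $y'$. Lemma~\ref{lem:order}(i) then gives the move $(C,D-D_1+D')$, which fits $x$ and violates \eqref{eq:inout}. Thus $D_1=D$.

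\emph{Second, $D$ is a single item $d$.} Otherwise, ($*$) gives a move whose in-side meets $D$ without containing it. By \eqref{eq:inout}, this move is not main, and its in-side is contained in $Q\sm Q'$. That in-side also belongs to $\mathcal{D}$, so it equals $D$, a contradiction.

\emph{Third, $D'$ is a single item $d'$, and $(C,d')$ is a move.} Applying $(C,d)$ and $(d,D')$ to $x$ gives the solution $x-C+D'$. Every move in a decomposition of it is non-main and has its in-side in $D'\subseteq Q'\sm Q$. Apply the first two claims with $Q$ and $Q'$ interchanged and $\mathcal{D}$ reversed. They show that this in-side equals $D'$ and is a single item. Note that $d$ and $d'$ are twins.

\emph{Finally, $C$ is a single item.} Otherwise, take a move $(C_2,D_2)$ as in ($*$). If $C_2$ crossed $C$, then $D_2$ would equal both $\{d\}$ and $\{d'\}$. So $C_2\subsetneq C$ and $d,d'\notin D_2$. From $(C_2,D_2)<(C,d')<(z,Q')$ and Lemma~\ref{lem:order}(ii) we get $D_2\subseteq Q'$. Now $(d,C-C_2+D_2)$ and $(z,Q')$ are moves at $x-C+d$ with crossing in-sides and different out-sides. This contradicts (M2).

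\smallskip\noindent\emph{Step 5: packages.}
Let $T_1,\dots,T_k$ be the twin classes that contain a loose move. None of them contains $z$. Otherwise $(z,d)$ would be a move for the in-side $d$ of a loose move, contradicting \eqref{eq:inout} and Lemma~\ref{lem:basic}(ii). Permuting twins shows that all swaps within $T_i$ are loose.

No tight move $(C,D)$ uses an item of $T_i$. Otherwise it overlaps a loose swap $(p,d)$. Choose $Q'\in\Q$ with $d\notin Q'$. By Lemma~\ref{lem:order}(iv), $Q'-D+d$ belongs to $\Q$, which contradicts tightness.

Let $E_\F$ be the set of items used by tight moves. Let $\F$ be the family obtained from $x\cap E_\F$ by disjoint tight moves, and put $a_i=|x\cap T_i|$. By Lemma~\ref{lem:basic}(i), the solutions with $z$ form the family
\[ \{\{z\}\}\times\F\times\prod_i\Sel(T_i,a_i). \]

A solution without $z$ uses one main move, no tight move, and possibly some loose swaps. It contains $E_\F$, because every $Q\in\Q$ contains $E_\F\sm x$. By Step~4, $\mathcal{D}$ matches the items of $(Q\sm Q')\cap T_i$ with twins in $Q'\sm Q$, and vice versa. So $|Q\cap T_i|$ is the same positive number $b_i-a_i$ for all $Q\in\Q$.

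Let $E_\G$ consist of the items outside $\{z\}\cup E_\F\cup\bigcup_iT_i$, none of which lies in $x$. Let $\G=\{Q\cap E_\G:Q\in\Q\}$. As twins may be permuted freely, the solutions without $z$ form the family
\[ \{E_\F\}\times\G\times\prod_i\Sel(T_i,b_i). \]
Both $\F$ and $\G$ are sections on fewer items, and $\X$ is a package.
\end{proof}

Together with Lemma~\ref{lem:closed}, this completes the proof of Theorem~\ref{th:main}.

\section{Nominal Solutions for Specific Problems}\label{sec:probs}

In this section, $w$ is an arbitrary weight function and need not reach $1$.

\subsection{Minimum Selection}

The result for selection survives if one item counts several times.

\begin{corollary}
For the problem $\min\{\hc^tx : kx_0+\sum_{i=1}^m x_i\ge b,\ x\text{ binary}\}$ with integers $k\ge1$ and $1\le b\le m$, every nominal solution minimizes the regret for every $\la$.
\end{corollary}
\begin{proof}
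The minimal solutions form a package with $\F=\G=\{\emptyset\}$, a single set $T_1$, $a_1=\max\{0,b-k\}$ and $b_1=b$.
\end{proof}

Note that two such items are too many. Take items $z,z'$ of size two, items $1,2,3$ of size one, demand three, and costs equal to sizes. The solutions $\{z,1\}$ and $\{1,2,3\}$ are both nominal. Their regrets are $6\la$ and $\max\{4\la,7\la-1\}$, and the second is smaller for all $\la\in(0,1)$. After lowering $\hc_z$ slightly, no nominal solution is optimal for (C).

\subsection{Minimum Spanning Tree}

For any intervals, the regret of a midpoint solution is at most twice the minimum regret \cite{KZ06a}. By integration, a nominal solution $\hat x$ always satisfies $val(\hat x)\le2\min_x val(x)$. We say that $\X$ \emph{has ratio two} if, for every $\varepsilon>0$, there are costs with a unique nominal solution $\hat x$ and $val(\hat x)>(2-\varepsilon)\min_x val(x)$.

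\begin{lemma}\label{lem:ratio}
Suppose that, after restrictions and contractions of $\X$, there are costs with two nominal solutions of regret $4\la$ and $2\la$ for all $\la$. Then $\X$ has ratio two.
\end{lemma}
\begin{proof}
Give contracted items cost zero and removed items a large cost. As in the proof of Lemma~\ref{lem:minor}, the two values converge to $4\int\la w(\la)\,d\la$ and $2\int\la w(\la)\,d\la>0$. A small increase of all costs outside the first solution makes it the only nominal one.
\end{proof}

\begin{theorem}
Let $G$ be a connected multigraph without loops. If every block of $G$ is a cycle or a bundle of one or more parallel edges, then every nominal spanning tree minimizes the regret for every $\la$. Otherwise, the spanning tree problem on $G$ has ratio two.
\end{theorem}
\begin{proof}
In the first case, $\X$ is a product of selection problems. Otherwise, some block contains a cycle with at least three edges and a further path between two of its nodes. So $G$ has a minor that consists of a triangle $e_1,e_2,e_3$ and an edge $e_3'$ parallel to $e_3$. With unit costs, the tree $\{e_1,e_3\}$ has regret $4\la$, and $\{e_1,e_2\}$ has regret $2\la$. Apply Lemma~\ref{lem:ratio}.
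\end{proof}

\subsection{Shortest Path}

Let $W$ be the digraph with arcs $su$, $sv$, $uv$, $ut$ and $vt$. An acyclic digraph with a single source and a single sink is two-terminal series-parallel if and only if it contains no subdivision of $W$ \cite{Duf65,VTL82}.

\begin{theorem}
Let $G$ be an acyclic digraph in which every arc lies on an $s$-$t$ path. If $G$ is two-terminal series-parallel, then every nominal shortest path minimizes the regret for every $\la$. Otherwise, the shortest path problem on $G$ has ratio two.
\end{theorem}
\begin{proof}
A single arc is a selection problem, a series composition is a product, and a parallel composition is a union. This proves the first claim.

Otherwise, take a subdivision of $W$, together with a path from $s$ to its source and a path from its sink to $t$. As $G$ is acyclic, these parts share only their endpoints. Restrict to this subgraph. Give each of the four outer branches total cost one, and all other arcs cost zero. All three $s$-$t$ paths then have cost two. The path through the middle branch has regret $2\la$, and the other two have regret $4\la$. Apply Lemma~\ref{lem:ratio}.
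\end{proof}

On series-parallel graphs, (C) is thus solved by one shortest path computation, although min-max regret with general intervals is NP-hard there \cite{KZ06b}.

\section{Conclusion}\label{sec:conc}

We determined all combinatorial problems for which nominal solutions minimize the regret under proportional intervals, for all nonnegative costs and all uncertainty sizes. They are generated from selection problems by five operations. If the weights do not vanish near $\la=1$, asking only for optimality on average over the uncertainty size admits no further problem.

For spanning trees, and for shortest paths in acyclic graphs, every graph outside this class already shows the worst possible ratio of two, under any weight function. For general feasible sets, our counterexamples use uncertainty sizes close to $1$. We do not know whether the class becomes larger when the weights vanish near $\la=1$.

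\end{document}
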